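\documentclass{amsart}
\usepackage{amssymb,amsmath}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\Zp}{\mathbb{Z}_{p}}
\newcommand{\Qp}{\mathbb{Q}_{p}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathfrak{D}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\smin}{s_{\min}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

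\title[Griffiths Phases in Random $p$-Adic Networks]{Griffiths Phases and the Critical Organization of Random $p$-Adic Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the states $h=M\tanh h$ of random recurrent networks whose $N$ neurons are grouped in modules of size $m$, placed at the leaves of a $p$-adic tree. The weights are independent Gaussian variables whose variances decay with exponent $1+\sigma$ in the $p$-adic distance. Mean-field theory predicts a unique state for every gain $\rho<1$. We determine the true critical point when $m^{-1}\log N\to\kappa$: it is given by $\cI(\rho_G)=\kappa$, where $\cI$ is defined by a variational problem on the tree. Between $\rho_G$ and $1$ there is a Griffiths phase, in which the susceptibility diverges at least as a power of $N$. The number of states there is $\exp(N^{\gamma+o(1)})$, with the continuously varying exponent $\gamma=1-\cI(\rho)/\kappa$. We prove the upper bound in the whole phase and the lower bound when $\gamma<\sigma$, hence in the whole phase if $\sigma\geq1$. The phase exists for every $\kappa>0$ if and only if $\sigma>1/2$, the threshold of the $p$-adic Ginzburg criterion. We also settle the subcritical half of a conjecture of Z\'u\~niga-Galindo: it holds for variance profiles in $L^r$, $r>1$, and fails in $L^1$.
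\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}
Cortical networks are hierarchical, and they appear to be close to criticality. Z\'u\~niga-Galindo \cite{ZG} uses networks on $p$-adic trees to study how these two properties are related. For random weights with a radial variance profile, he conjectures that the hierarchy does not move the transition: the state should be unique when the total variance $\rho^2$ received by a neuron is less than one, and there should be exponentially many states when it exceeds one \cite[Conjecture 10.2]{ZG}. A different scenario was proposed for spreading models by Moretti and Mu\~noz \cite{MM}. In it, rare regions of a hierarchical modular network stretch the critical point into an interval, called a Griffiths phase, so that no fine tuning is needed.

In this paper we decide between the two scenarios for random recurrent networks. The answer depends on the size of the modules, the depth of the tree, and the decay of the couplings along the tree, and the boundary can be found exactly.

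\subsection{The model}\label{Sec_model}
Fix a prime $p$ and $\sigma>0$, and normalize the Haar measure of $\Qp$ so that $\Zp$ has measure one. Let $w$ be a radial function on $\Qp$, constant on $\Zp$, such that
\begin{equation}\label{profile}
\int_{\Qp}w(x)\,dx=1,\qquad w(x)\asymp\max\{1,|x|_p\}^{-1-\sigma}.
\end{equation}
The neurons are the $N=p^{L+l}$ points of $p^{-L}\Zp/p^l\Zp$. The cosets of $\Zp$ are the \emph{modules}; each has $m=p^l$ neurons, and they are the leaves of a tree of depth $L$. The weights $M_{IK}$ are independent centered Gaussian variables with variances
\begin{equation}\label{variances}
S_{IK}=\rho^2p^{-l}w(I-K),\qquad 0<\rho<1.
\end{equation}
These are the random networks of \cite[Section 10.7]{ZG}, with $\Zp$ replaced by a large ball and with the power-law couplings of \cite{ZG2}. We let
\begin{equation}\label{regime}
l,L\to\infty,\qquad m^{-1}\log N\to\kappa\in[0,\infty).
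\end{equation}
Thus $\kappa/\log p$ is the limit of the ratio between the depth of the tree and the size of a module.

\subsection{Terminology}
A \emph{state} is a solution $h\in\R^N$ of $h=M\tanh h$, that is, an equilibrium of $\dot h=-h+M\tanh h$. We write $\cN$ for the number of states; $h=0$ is always one of them. As in \cite{ZG}, \emph{critical organization} is the passage from $\cN=1$ to $\cN>1$. The \emph{susceptibility} $\chi=\norm{(\Id-M)^{-1}}$ is the norm of the linear response of the zero state to an input. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one.

\subsection{Main results}
Let $W$ be the convolution with $w$ on the set $\Gamma=\Qp/\Zp$ of all modules, and define
\[
\cI(\rho)=\inf\Bigl\{\frac12\sum_{x\in\Gamma}(t_x-1-\log t_x);\ \spr\bigl(\rho^2\diag(t)W\bigr)\geq1\Bigr\},
\]
where $\spr$ is the spectral radius; see Definition \ref{Def_cost} for the precise formulation. This is the least cost of making the excitatory network with radial kernel $\rho^2w$ critical by changing the gains of its modules. Set $\rho_G=\sup\{\rho<1;\ \cI(\rho)>\kappa\}$.

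Theorem \ref{Thm_main} shows that critical organization takes place at $\rho_G$. For $\rho<\rho_G$,
\[
\PP(\cN>1)=e^{-m(\cI(\rho)-\kappa+o(1))},
\]
and $\chi$ is bounded w.h.p. In the whole interval $\rho_G<\rho<1$, $\chi$ is w.h.p. at least a positive power of $N$. In this interval the number of states obeys
\begin{equation}\label{law}
\frac{\log\log\cN}{\log N}\longrightarrow\gamma:=1-\frac{\cI(\rho)}{\kappa}\quad\text{in probability,}
\end{equation}
provided that $\gamma<\sigma$. This condition is used only for the lower bound. It always holds if $\sigma\geq1$, and for $\sigma<1$ it holds on an interval to the right of $\rho_G$.

Theorem \ref{Thm_cost} gives $\cI(\rho)\asymp(1-\rho)^{(2-1/\sigma)_+}$ as $\rho\to1$. Hence, if $\sigma>1/2$, there is a Griffiths phase for every $\kappa>0$, of width of order $\kappa^{\sigma/(2\sigma-1)}$ for small $\kappa$. If $\sigma\leq1/2$, the state remains unique for all $\rho<1$ until $\kappa$ exceeds a positive threshold (Corollary \ref{Cor_Ginzburg}).

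Theorem \ref{Thm_conj} settles the subcritical half of \cite[Conjecture 10.2]{ZG}. It holds for every profile in $L^r$, $r>1$, and it fails for some integrable profiles. For the local profile simulated in \cite{ZG}, the additional equilibria observed at $\rho=0.75$ persist, with probability at least $1/2-o(1)$, as the network grows.

\subsection{Organization}
Section \ref{Sec_related} discusses earlier work. Section \ref{Sec_prelim} contains preliminaries and an identity that links $M$ with an excitatory network. Section \ref{Sec_cost} studies $\cI$. Section \ref{Sec_block} proves the central estimate, a large deviation bound for the existence of approximate states. Section \ref{Sec_main} proves the main theorem, Section \ref{Sec_conj} treats the conjecture of \cite{ZG}, and Section \ref{Sec_disc} lists open problems.

\section{Related work}\label{Sec_related}

\subsection{Equilibria of random networks}
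For a flat profile, the transition at $\rho=1$ goes back to \cite{SCS}; the mean-field threshold for finitely many populations is in \cite{ASS}. The expected number of equilibria was studied with the Kac--Rice formula in \cite{WT,Stub}, and its exponential rate was established rigorously by Touboul \cite{Touboul}. For one module and $\rho<1$, \cite[Corollary 2]{Touboul} bounds the expected number of states with $\norm{\tanh h}^2\geq\delta m$ by $e^{-m(\psi(\rho^{-2})-o(1))}$, where $\psi(t)=(t-1-\log t)/2$. Proposition \ref{Prop_block} uses the same two ingredients, a Gaussian density and a determinant. However, to pass to $e^{\kappa m}$ interacting modules we must control approximate states, of arbitrarily small amplitude, with a tolerance that is almost independent of the number of modules. Also, \eqref{law} concerns the typical number of states and not its mean.

\subsection{Random matrices with a variance profile}
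Conditions under which $\spr(M)\leq\rho+o(1)$ are given in \cite{AEK,HL,Han}. Han \cite{Han} shows that a bandwidth much larger than $\log N$ suffices, and he observes, using direct sums of Ginibre matrices, that one rare block can create an outlier at logarithmic bandwidth. This is the closest rigorous precursor of the mechanism studied here. In our setting his Gaussian tail bound \cite[Theorem 1.7]{Han} has a rate of order $(1-\rho)^2$. These results concern the linearization at zero, which does not by itself exclude or count other states.

\subsection{Griffiths phases}
Rare-region effects originate in the work of Lifshitz and Griffiths \cite{Lifshitz,Griffiths}; their relation with the Harris criterion is discussed in \cite{VH}. For hierarchical modular networks they were studied numerically and heuristically in \cite{MM,ODO}. The threshold $\sigma=1/2$ appears in \cite{ZG2}, through power counting, as a Ginzburg criterion for a stochastic spike model on $\Qp$. Here it arises from the disorder of the weights.

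\section{Preliminaries}\label{Sec_prelim}

\subsection{Notation}
We set $\Gamma_k=p^{-k}\Zp/\Zp$. The function $w$ is well defined on $\Gamma$, with $\sum_\Gamma w=1$, and we put $W_k=[w(x-y)]_{x,y\in\Gamma_k}$. For sets of neurons $U,U'$, we write $h_U$, $M_U$ and $M_{U,U'}$ for the restrictions to $U$, $U\times U$ and $U\times U'$. The symbol $\norm{\cdot}$ is the Euclidean or the operator norm, $\smin$ is the least singular value, and $\cD$ is the set of diagonal matrices with entries in $[0,1]$. Functions, products and inequalities of vectors are taken componentwise. We denote by $g_q$ the centered Gaussian density with covariance $q\,\Id$, in any dimension.

\subsection{Gaussian matrices}
We use two known estimates.

\begin{lemma}\label{Lem_known}
Let $A$ be an $N\times N$ matrix with independent Gaussian entries.
\begin{enumerate}
\item[(i)] If the entries are centered, the variances are at most $b^2$, and their row and column sums are at most $a^2$, then, with a universal constant $C$,
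\[
\PP\bigl(\norm A>C(a+b\sqrt{\log N})+bu\bigr)\leq e^{-u^2/2},\qquad u\geq0.
\]
\item[(ii)] If the variances are at least $b^2$, then $\PP(\smin(A)\leq\mu)\leq3\sqrt N\mu/b$, whatever the means.
\end{enumerate}
\end{lemma}

Part (i) is \cite[Theorem 3.1]{BvH} combined with Gaussian concentration. Part (ii) is \cite[Theorem 3.3]{SST}, applied after splitting off an independent matrix with i.i.d. entries of variance $b^2$.

\subsection{An excitatory network with random gains}
Given a matrix $S$ with nonnegative entries and independent standard Gaussian variables $z_I$, we set
\[
\Lambda=\spr\bigl(S\diag(z^2)\bigr).
\]
Replacing $S$ by a principal submatrix $S_U$ gives a variable $\Lambda_U\leq\Lambda$. The next lemma is a signed Kac--Rice computation. The idea that such computations become explicit when the determinant keeps its sign is classical; see, e.g., \cite{PS}.

\begin{lemma}\label{Lem_sign}
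Let $M$ have independent centered Gaussian entries with arbitrary variances $S_{IK}$. Then, for $\lambda>0$,
\begin{equation}\label{sign}
\PP\bigl(\det(\lambda\Id-M)<0\bigr)=\tfrac12\PP(\Lambda\geq\lambda^2).
\end{equation}
In particular, $\PP(\cN>1)\geq\frac12\PP(\Lambda\geq1)$.
\end{lemma}

\begin{proof}
By scaling we take $\lambda=1$. Let $\Phi$ be the standard normal distribution function and $H(h)=\Phi(h-Mh)$. Almost surely $H$ is a diffeomorphism of $\R^N$ onto $(0,1)^N$, so that $\int|\det DH|=1$ and $\int\det DH=\sgn\det(\Id-M)$. The rows of $DH(h)$ are independent. By Fubini's theorem and multilinearity,
\[
\EE\sgn\det(\Id-M)=\int_{\R^N}\det D(\EE H)(h)\,dh.
\]
Now $\EE H=\Phi\circ\zeta$, where $\zeta(h)=h/\sqrt{1+Sh^2}$. The equation $\zeta(h)=z$ means that $h=z\sqrt q$ with $q>0$ and $q=1+S\diag(z^2)q$. Such a vector $q$ exists if and only if $\spr(S\diag(z^2))<1$, and then it is unique and smooth in $z$. Hence $\zeta$ is a diffeomorphism onto $\{\Lambda<1\}$. It preserves orientation, since $D\zeta(0)=\Id$. The integral therefore equals $\PP(\Lambda<1)$, which gives \eqref{sign}.

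The map $h\mapsto h-M\tanh h$ has Brouwer degree one on large balls. If $\det(\Id-M)<0$, the origin has index $-1$, so there is another zero.
\end{proof}

\section{The cost of a critical region}\label{Sec_cost}

\begin{definition}\label{Def_cost}
A matrix $V$ indexed by a finite set $X$ is \emph{$\rho$-admissible} if it is symmetric, with nonnegative entries and row sums at most $\rho^2<1$. For $t\in[1,\infty)^X$ we put
\[
\Psi(t)=\sum_{x\in X}\psi(t_x),\qquad\lambda_V(t)=\spr(\diag(t)V)=\norm{\diag(\sqrt t)V\diag(\sqrt t)},
\]
where $\psi(t)=(t-1-\log t)/2$. We define
\[
\cI(V)=\inf\{\Psi(t);\ \lambda_V(t)\geq1\},\qquad\cI(\rho)=\inf_k\cI(\rho^2W_k).
\]
\end{definition}

The sequence $\cI(\rho^2W_k)$ is nonincreasing. Since $\lambda_V(t)\leq\rho^2\max t$, we have
\begin{equation}\label{trivial}
\cI(V)\geq\psi(\rho^{-2})>0.
\end{equation}

\begin{lemma}\label{Lem_slack}
For $T,\epsilon>0$ there is $\theta=\theta(\rho,T,\epsilon)>0$ such that, for every $\rho$-admissible $V$, the inequality $\Psi(t)\leq\min\{\cI(V),T\}-\epsilon$ implies $\lambda_V(t)\leq1-\theta$.
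\end{lemma}

\begin{proof}
If $\Psi(t)\leq T$, then $\max t\leq C_T$, so $\psi(t_x)\asymp(t_x-1)^2$ and $\norm{t-1}\leq C_T$. For $1\leq r\leq2$ we then have
\begin{equation}\label{power}
\Psi(t^r)\leq(1+C_T(r-1))\Psi(t),\qquad\lambda_V(t)^r\leq\rho^{2r-2}\lambda_V(t^r).
\end{equation}
The first inequality follows from $\partial_r\psi(t^r)=\frac12(t^r-1)\log t$. The second is H\"older's inequality for the sums $\sum V_{xy}f_xf_y\sqrt{t_xt_y}$ with $f\geq0$, $\norm f=1$. Choose $r>1$ with $C_T(r-1)T<\epsilon$. Then $\Psi(t^r)<\cI(V)$, so $\lambda_V(t^r)<1$ and $\lambda_V(t)\leq\rho^{2-2/r}$.
\end{proof}

\begin{theorem}\label{Thm_cost}
The function $\cI$ is continuous and strictly decreasing on $(0,1)$, and $\cI(0^+)=\infty$. For $1/2\leq\rho<1$,
\[
\cI(\rho)\asymp(1-\rho)^{2-1/\sigma}\ \text{ if }\sigma>\tfrac12,\qquad\cI(\rho)\asymp1\ \text{ if }\sigma\leq\tfrac12.
\]
\end{theorem}

\begin{proof}
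Let $\rho<\rho'$ and $a=(\rho/\rho')^2$. Replacing $t$ by $1+a(t-1)\geq at$ and using the convexity of $\psi$, we get $\cI(\rho')\leq a\cI(\rho)$. Replacing $t$ by $t^r$ and using \eqref{power}, we get $\cI(\rho^r)\leq(1+C(r-1))\cI(\rho)$, locally uniformly in $\rho$. With \eqref{trivial}, this proves the first assertions.

Put $\epsilon=1-\rho$. For $\sigma\leq1/2$ the upper bound follows from monotonicity. For $\sigma>1/2$, choose $k$ with $p^{-k\sigma}\asymp\epsilon$, and take the constant $t=(\rho^2\sum_{\Gamma_k}w)^{-1}=1+O(\epsilon)$ on $\Gamma_k$. Its cost is $O(p^k\epsilon^2)=O(\epsilon^{2-1/\sigma})$.

For the lower bound, let $E_j$ be the averaging operator over the cosets of $\Gamma_j$ in $\ell^2(\Gamma)$. Then $\Id=\sum_{j\geq1}(E_{j-1}-E_j)$, and $W$ acts on the range of $E_{j-1}-E_j$ as the scalar
\[
\sum_{\Gamma_{j-1}}w-p^{j-1}w(p^{-j})\leq1-cp^{-j\sigma},
\]
where $w(p^{-j})$ is the value of $w$ on the sphere $|x|_p=p^j$. The kernel of $E_{j-1}-E_j$ is supported in $\Gamma_j$ and bounded by $p^{1-j}$. Hence, if $k$ is the least integer with $x\in\Gamma_k$, the kernel $G$ of $(\Id-\rho^2W)^{-1}$ satisfies
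\[
0\leq G(x)\leq C\sum_{j\geq k}\frac{p^{-j}}{\epsilon+p^{-j\sigma}}\leq CAp^{-k/2},\qquad A=\epsilon^{-(1-\frac1{2\sigma})_+}.
\]
Thus the weak $\ell^2$ norm of $G$ is at most $CA$. The weak Young inequality \cite[Section 1.4]{Grafakos} gives $\norm{G*f}_4\leq CA\norm f_{4/3}$.

Suppose that $V=\rho^2W_k$ and $\lambda_V(t)\geq1$. A Perron vector $f\geq0$ of $V\diag(t)$ satisfies $f\leq Vf+V((t-1)f)$, whence $f\leq G*((t-1)f)$. By H\"older's inequality, $\norm f_4\leq CA\norm{t-1}\norm f_4$. Therefore $\Psi(t)\geq c\min\{1,\norm{t-1}^2\}\geq c'A^{-2}$.
\end{proof}

\begin{corollary}\label{Cor_Ginzburg}
Let $\rho_G=\sup\{\rho<1;\ \cI(\rho)>\kappa\}$ and $\kappa_c=\cI(1^-)$. Then $\rho_G>0$, and $\rho_G<1$ if and only if $\kappa>\kappa_c$; in that case $\cI(\rho_G)=\kappa$. If $\sigma\leq1/2$, then $\kappa_c>0$. If $\sigma>1/2$, then $\kappa_c=0$ and $1-\rho_G\asymp\kappa^{\sigma/(2\sigma-1)}$ as $\kappa\to0$.
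\end{corollary}

\section{Approximate states of finitely many modules}\label{Sec_block}

In this section $V$ is any $\rho$-admissible matrix on a set $X$ of $n$ modules, each with $m$ neurons. The weights from module $y$ to module $x$ have variance $V_{xy}/m$. We fix $n$ and $V$, and let $m\to\infty$.

\begin{proposition}\label{Prop_block}
Let $0<\rho<1$, $T,\epsilon>0$ and $0<\beta<1$. There is $c>0$, independent of $n$ and $V$, such that, for all large $m$ and every deterministic $D_0\in\cD$,
\[
\PP\bigl(\exists\,h\neq0:\ \norm{h-MD_0\tanh h}\leq cn^{-\beta}\norm h\bigr)\leq e^{-m(\min\{\cI(V),T\}-\epsilon)}.
\]
\end{proposition}

It matters that $\beta$ can be arbitrarily small. In the model \eqref{variances}, a ball with $n$ modules is coupled to its complement by an operator of norm of order $n^{-\sigma/2}$, and the tolerance has to be larger than this.

\subsection{The Jacobian}

\begin{lemma}\label{Lem_jac}
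There are $C_0\geq1$ and $\tau\in(0,1/2)$, depending only on $\rho$ and $T$, with the following property. For every $\epsilon>0$ and all large $m$, with probability at least $1-e^{-Tm}$,
\begin{equation}\label{jac}
\norm M\leq C_0,\qquad\sup_{D\in\cD}\prod_j\max\{s_j(\Id-MD),\tau\}\leq e^{\epsilon m},
\end{equation}
where the $s_j$ are the singular values.
\end{lemma}

\begin{proof}
By Lemma \ref{Lem_known}(i), we can choose $C_0$ with $\PP(\norm M>C_0)\leq e^{-(T+1)m}$. Let $A=MD$ with $D\in\cD$ fixed. We claim that, for fixed positive integers $j,k,r$,
\begin{equation}\label{wick}
\EE\tr A^j=O(1),\qquad\EE\tr\bigl(A^k(A^{\top})^k\bigr)^r\leq nm\bigl((k+1)\rho^k\bigr)^{2r}+O(1).
\end{equation}
In Wick's formula for a word with $2d$ letters, a pairing with at most $d$ free indices contributes $O(1)$. The other pairings have $d+1$ free indices and correspond to walks around a tree. They are noncrossing, they pair $A$ only with $A^{\top}$, and each contributes at most $nm\rho^{2d}$, as one sees by removing the leaves one at a time. There are none for $A^j$. A noncrossing pairing is determined by its opening positions. Inside a run of equal letters, an opening position cannot be followed by a closing one, since the two would be paired. This leaves $k+1$ choices for each of the $2r$ runs and proves \eqref{wick}. (Counts of this kind underlie the strong Haagerup inequality \cite{KS}.)

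On the set $\{\norm M\leq C_0\}$, these traces are $O(1)$-Lipschitz functions of the standardized entries. We extend them to Lipschitz functions on the whole space, which changes their means by $o(1)$. By Gaussian concentration, a deviation of order $m$ has probability $e^{-cm^2}$. The traces are $O(m)$-Lipschitz in $D$ for the operator norm, and $\cD$ has a net of any fixed mesh with $e^{O(m)}$ points. Hence, with probability at least $1-e^{-Tm}$, any finite number of the bounds \eqref{wick} hold without the expectation, for all $D\in\cD$, up to an arbitrarily small multiple of $m$.

Fix $k$ with $(k+1)\rho^k\leq1/4$, and put $\tau=1/(4kC_0^k)$. Let $r'\geq1$ and $\epsilon'>0$ be given. Taking $r$ large, we may assume that, for all $D\in\cD$, we have $|\tr A^j|\leq\epsilon'm$ for $1\leq j\leq kr'$, and that at most $\epsilon'm$ singular values of $A^k$ exceed $1/2$. Thus $A^k=B+B'$ with $\norm B\leq1/2$ and $\operatorname{rank}B'\leq\epsilon'm$. Let $J_u=\Id-uA$ for $0\leq u\leq1$. From $\sum_{j<k}(uA)^jJ_u=\Id-u^kA^k$ we get $\norm{J_uy}\geq2\tau\norm y$ on $\ker B'$. So $J_u$ has at most $\epsilon'm$ singular values below $2\tau$.

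Define $f$ on $[0,\infty)$ by $f(1)=0$ and $f'(x)=1/(2\max\{x,4\tau^2\})$. Then $f(s^2)\geq\log\max\{s,\tau\}$, and
\[
\frac d{du}\tr f(J_u^\top J_u)=-\tr(Q_uA),\qquad Q_u=\max\{J_u^\top J_u,4\tau^2\}^{-1}J_u^\top,
\]
where the maximum is defined by functional calculus. We have $\norm{Q_u}\leq1/\tau$, and $\Id-Q_uJ_u$ has norm at most one and rank at most $\epsilon'm$. Moreover, $A^{kr'}-B^{r'}$ has rank at most $r'\epsilon'm$. The identity
\[
Q_uA=Q_uJ_u\sum_{j<kr'}u^jA^{j+1}+Q_u(uA)^{kr'}A
\]
now gives $|\tr(Q_uA)|\leq C(r')\epsilon'm+nm\,2^{-r'}C_0/\tau$. This is at most $\epsilon m$ if we take first $r'$ large and then $\epsilon'$ small. Integrating over $u\in[0,1]$ proves \eqref{jac}.
\end{proof}

\subsection{Proof of Proposition \ref{Prop_block}}
We show that an approximate state forces a certain random integral to be much larger than its mean. Put $\cI'=\min\{\cI(V),T\}$. We may assume $\epsilon<T$, and it suffices to prove the bound with $4\epsilon$ in place of $\epsilon$. Set
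\[
\alpha=\beta/4,\qquad\delta=c_1n^{-2\alpha},\qquad s=\delta^{3/2},\qquad c=c_1^2,
\]
so that $cn^{-\beta}=\delta^2$. The small constant $c_1$ and the constants $C$ below depend only on $\rho,T,\epsilon,\beta$, and the constants $C$ do not depend on $c_1$.

\emph{Step 1: normalization.} Assume \eqref{jac}, and let $h\neq0$ satisfy $\norm{h-MD_0\tanh h}\leq\delta^2\norm h$. Then $\norm h\leq2C_0\norm{\tanh h}$. Let $b_1\geq\dots\geq b_n$ be the numbers $\norm{\tanh h_x}^2/m$, $x\in X$. Choose $k$ maximizing $k^{1-\alpha}b_k$, and set
\[
a=\sqrt{b_k}\in(0,1),\qquad\bar h=h/a,\qquad\phi_a(y)=a^{-1}\tanh(ay).
\]
At least $k$ modules satisfy $\norm{\phi_a(\bar h_x)}^2\geq m$. Since $b_j/a^2\leq(k/j)^{1-\alpha}$,
\begin{equation}\label{spread}
\sum_{x\in Y}\norm{\phi_a(\bar h_x)}^2\leq\alpha^{-1}k^{1-\alpha}|Y|^\alpha m\quad(Y\subset X),\qquad\delta^{1/2}\norm{\bar h}^2\leq Cc_1^{1/2}km.
\end{equation}

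We next make the activation linear near zero. Let $a'=\lfloor ma\rfloor/m$, and let $\varphi$ be the odd function with
\[
\varphi'(y)=\min\{1,\ 1-\tanh^2(a'y)+\delta^2\}.
\]
Then $0\leq\varphi'\leq1$, $|\varphi''(y)|\leq2|y|$ almost everywhere, and $\varphi(y)=y$ for $|y|\leq\delta$. Also $0\leq\varphi'(y)-\phi_a'(y)\leq\delta^2+|y|/m$. As $\norm{\bar h}=O(\sqrt m)$, for large $m$ we obtain
\begin{equation}\label{close}
|\varphi(\bar h)|\geq|\phi_a(\bar h)|,\qquad|\varphi(\bar h)-\phi_a(\bar h)|\leq2\delta^2|\bar h|.
\end{equation}
Put $F(y)=y-MD_0\varphi(y)$ and $e_0=F(\bar h)$. Then $\norm{e_0}\leq3C_0\delta^2\norm{\bar h}$.

Fix $\vartheta>0$ with $3(\vartheta^\alpha/\alpha+\vartheta)\leq(1-\rho)/10$. For $y\in\R^{nm}$ write $u_x=\norm{\varphi(y_x)}^2/m$. Let $\mathcal A$ be the set of $y$ with $\norm y\leq m$ such that
\begin{enumerate}
\item[(a)] $u_x\geq1/4$ for at least $k$ modules;
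\item[(b)] $\sum_{x\in Y}u_x<(1-\rho)k/8$ whenever $|Y|\leq\vartheta k$.
\end{enumerate}
If $c_1$ is small, \eqref{spread} and \eqref{close} show that
\begin{equation}\label{inside}
\bar h+\xi\in\mathcal A\quad\text{whenever}\quad\max_x\norm{\xi_x}\leq\sqrt m/2.
\end{equation}
The set $\mathcal A$ and the integral
\[
Z_{k,a'}=\int_{\mathcal A}g_{s^2}(F(y))\,dy
\]
depend on $h$ only through the pair $(k,a')$, which takes at most $nm$ values.

\emph{Step 2: the mean of the integral.} Fix $(k,a')$ and $y\in\mathcal A$. Then
\[
\EE g_{s^2}(F(y))=\prod_xg_{q_x}(y_x),\qquad q_x=s^2+\frac1m\sum_{x'}V_{xx'}\norm{(D_0\varphi(y))_{x'}}^2.
\]
Let $t_x=\max\{1,\norm{y_x}^2/(mq_x)\}$. Since $|\varphi(y)|\leq|y|$,
\begin{equation}\label{sub}
u\leq t\,(s^2+Vu).
\end{equation}
We claim that, if $c_1$ is small,
\begin{equation}\label{cost}
\Psi(t)\geq\Theta_k:=\max\{\cI'-\epsilon,\ c_2k\},\qquad c_2=\vartheta\psi(1/\rho).
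\end{equation}

Suppose that $\Psi(t)<\cI'-\epsilon$. Then $\norm{t-1}\leq C$, and $\lambda_V(t)\leq1-\theta$ by Lemma \ref{Lem_slack}. Put $q_0=s^2/(1-\rho^2)$ and $r=(s^2+Vu-q_0)_+$. By \eqref{sub}, $u\leq t(q_0+r)$, and hence $r\leq q_0V(t-1)+V(tr)$. Multiplying by $\sqrt t$ and taking norms gives $\theta\norm{\sqrt t\,r}\leq Cq_0$. Thus $\max u\leq Cs^2<1/4$, which contradicts (a).

For the second bound, put $Y=\{x;\ t_x>1/\rho\}$, $u_0=s^2/(\rho-\rho^2)\leq1/8$, and now $r=(u-u_0)_+$. Outside $Y$, \eqref{sub} gives $r\leq Vr/\rho$. Summing, $\sum_Xr\leq\rho\sum_Xr+\sum_Yu$. By (a), $\sum_Xr\geq k/8$, so $\sum_Yu\geq(1-\rho)k/8$. By (b), $|Y|>\vartheta k$. This proves \eqref{cost}.

If $t_x>1$, then $g_{q_x}(y_x)=e^{-m\psi(t_x)}g_{t_xq_x}(y_x)$. So in all cases
\[
g_{q_x}(y_x)\leq e^{-m\psi(t_x)}\sup_{q\geq s^2}g_q(y_x).
\]
The supremum equals $g_{s^2}(y_x)$ if $\norm{y_x}^2\leq ms^2$, and $(2\pi e\norm{y_x}^2/m)^{-m/2}$ otherwise. By polar coordinates and Stirling's formula, its integral over $\{\norm{y_x}\leq m\}$ is $O(\sqrt m\log m)$. Therefore
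\begin{equation}\label{mean}
\EE Z_{k,a'}\leq m^ne^{-m\Theta_k}\quad\text{for large }m.
\end{equation}

\emph{Step 3: a lower bound for the integral.} We return to the situation of Step 1, with $M$ and $h$ fixed. Let $J=DF(\bar h)$ and $H=\max\{J^\top J,\tau^2\}$. Let $\xi$ be a centered Gaussian vector with covariance $s^2H^{-1}$; in this step, expectations refer to $\xi$. By \eqref{jac} and $H\geq J^\top J$, the density of $\xi$ is at most $e^{\epsilon m}g_{s^2}(J\xi)$. Hence
\begin{equation}\label{change}
Z_{k,a'}\geq e^{-\epsilon m}\,\EE\bigl[1_{\mathcal A}(\bar h+\xi)e^{-\Delta}\bigr],\qquad\Delta=\frac{\norm{F(\bar h+\xi)}^2-\norm{J\xi}^2}{2s^2}.
\end{equation}
Write $F(\bar h+\xi)=J\xi+e_0-MD_0R$, where $R=\varphi(\bar h+\xi)-\varphi(\bar h)-\varphi'(\bar h)\xi$, and put $\varrho_I=(\EE R_I^2)^{1/2}$. The covariances of $\xi$ and $J\xi$ are at most $(s/\tau)^2\Id$ and $s^2\Id$. Thus each coordinate of $D_0M^\top J\xi$ has variance at most $C_0^2s^2$. Also $|R_I|\leq|\xi_I|$, so $\varrho_I\leq s/\tau$. Expanding the square, we get
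\[
\EE|\Delta|\leq\frac{\norm{e_0}}s+\frac{\norm{e_0}^2}{s^2}+\frac Cs\sum_I\varrho_I.
\]
If $|\bar h_I|>\delta/2$, we use $|R_I|\leq(|\bar h_I|+|\xi_I|)\xi_I^2$ and obtain $\varrho_I\leq Cs^2|\bar h_I|\leq Cs^2\bar h_I^2/\delta$. Otherwise $R_I=0$ unless $|\xi_I|>\delta/2$, and $\varrho_I\leq Cse^{-\tau^2/(32\delta)}$. Since $s=\delta^{3/2}$, \eqref{spread} yields
\[
\EE|\Delta|\leq1+C\delta^{1/2}\norm{\bar h}^2+Cnm\,e^{-\tau^2/(32\delta)}\leq1+C\bigl(c_1^{1/2}+ne^{-\tau^2n^{2\alpha}/(32c_1)}\bigr)km.
\]
The last bracket tends to zero with $c_1$, uniformly in $n$. Put $\epsilon_1=c_2\epsilon/T$. We choose $c_1$ so small that $(s/\tau)^2\leq1/8$ and $\EE|\Delta|\leq\epsilon_1km/4$ for large $m$. Then $\Delta\leq\epsilon_1km$ with probability at least $3/4$, and the condition in \eqref{inside} holds with probability tending to one, uniformly in $M$ and $h$. By \eqref{change},
\begin{equation}\label{large}
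Z_{k,a'}\geq\tfrac12e^{-m(\epsilon+\epsilon_1k)}.
\end{equation}

\emph{Step 4: conclusion.} We have $\epsilon+\epsilon_1k-\Theta_k\leq\epsilon-(1-\epsilon/T)\Theta_k\leq3\epsilon-\cI'$. By \eqref{mean} and Markov's inequality, \eqref{large} holds for some pair $(k,a')$ with probability at most $2nm^{n+1}e^{-m(\cI'-3\epsilon)}$. Adding the probability that \eqref{jac} fails completes the proof.\qed

\section{Critical organization of hierarchical modular networks}\label{Sec_main}

\begin{theorem}\label{Thm_main}
Consider the networks \eqref{profile}--\eqref{regime}.
\begin{enumerate}
\item[(i)] If $\rho<\rho_G$, then $m^{-1}\log\PP(\cN>1)\to\kappa-\cI(\rho)<0$, and there is a constant $C$ such that $\chi\leq C$ w.h.p.
\item[(ii)] Let $\rho_G<\rho<1$, $\gamma=1-\cI(\rho)/\kappa\in(0,1)$ and $\gamma'=\min\{\gamma,\sigma(1-\gamma)/2\}$. Then $\liminf\PP(\cN>1)\geq1/2$, and for every $\epsilon>0$, w.h.p.,
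\[
\log\cN\leq N^{\gamma+\epsilon},\qquad\chi\geq N^{\gamma'-\epsilon}.
\]
\item[(iii)] If, moreover, $\gamma<\sigma$, then $\log\cN\geq N^{\gamma-\epsilon}$ w.h.p. for every $\epsilon>0$.
\end{enumerate}
\end{theorem}

Throughout the proof, $\cI=\cI(\rho)$, $T=\cI+1$, and $\epsilon>0$ is small in terms of $\cI$, $\kappa$ and $\sigma$. Constants may depend on $\epsilon$, but not on $l$ or $L$.

\subsection{Regular and singular cells}
Write $M=\sum_{j=0}^LM^{(j)}$, where $M^{(0)}$ contains the weights inside the modules and $M^{(j)}$, $j\geq1$, those with $|I-K|_p=p^j$. By Lemma \ref{Lem_known}(i) and $\log N=O(m)$, there is $C_1\geq1$ such that the event
\[
\cE=\bigl\{\norm{M^{(j)}}\leq\eta_j:=C_1p^{-j\sigma/2}\text{ for all }j\bigr\}
\]
satisfies $\PP(\cE^c)\leq Cme^{-Tm}$. Put $C_2=\sum_{j\geq0}\eta_j$. Let $c\leq1$ be given by Proposition \ref{Prop_block} with $\beta=\min\{\sigma,1\}/4$ and with $\epsilon/3$ in place of $\epsilon$. Since $\beta<\sigma/2$, we can fix $k$ so large that
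\begin{equation}\label{cell}
\sum_{j>k}\eta_j\leq\frac{c_*}4,\quad\text{where }c_*=\tfrac12cp^{-k\beta},\qquad\text{and}\qquad\cI(\rho^2W_k)<\cI+\epsilon.
\end{equation}
We call the balls of radius $p^k$ \emph{cells}, and we set
\[
P_+=e^{-m(\cI-\epsilon)},\qquad P_-=e^{-m(\cI+\epsilon)}.
\]
Given $\epsilon_2>0$, a cell $B$ is \emph{regular} if
\begin{enumerate}
\item[(R1)] $\norm{h-M_B\tanh h}\geq c_*\norm h$ for all $h\in\R^B$;
\item[(R2)] $\smin(\Id-M_BD)\geq c_*$ for all $D\in\cD$ with $\tr(\Id-D)\leq2\epsilon_2m$.
\end{enumerate}
Otherwise it is \emph{singular}. These events are independent for different cells. We write $\nu(U)$ for the number of singular cells in $U$, and $\nu$ for their total number.

\begin{lemma}\label{Lem_prob}
If $\epsilon_2$ is small and $m$ is large, a cell is singular with probability at most $P_+$. If $U$ is a union of $n$ cells, then $\PP(\Lambda_U\geq1)\geq1-(1-P_-)^n\geq\frac12\min\{1,nP_-\}$.
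\end{lemma}

\begin{proof}
For $D$ as in (R2), round the entries of $\Id-D$ down to multiples of $c_*/C_2$, and call the result $\Id-D_0$. It has at most $2\epsilon_2mC_2/c_*$ nonzero entries. So at most $e^{\epsilon m/3}$ matrices $D_0$ arise if $\epsilon_2$ is small, and $\Id$ is one of them. By Proposition \ref{Prop_block}, outside an event of probability $P_+$ we have $\norm{M_B}\leq C_2$ and $\norm{h-M_BD_0\tanh h}\geq2c_*\norm h$ for all $h$ and all these $D_0$. This gives (R1). Letting $h\to0$ gives $\smin(\Id-M_BD_0)\geq2c_*$, and (R2) follows.

For a cell $B$, $\Lambda_B=\spr(\rho^2W_k\diag(\hat t))$, where $\hat t_x$ is the average of $z_I^2$ over the module $x$. By Cram\'er's theorem, $\PP(\hat t\geq t)=e^{-m(\Psi(t)+o(1))}$ for fixed $t\geq1$. By \eqref{cell}, $\PP(\Lambda_B\geq1)\geq P_-$. The variables $\Lambda_B$, $B\subset U$, are independent and bounded by $\Lambda_U$.
\end{proof}

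\begin{lemma}\label{Lem_apriori}
Assume $\cE$, and let $U$ be a union of cells.
\begin{enumerate}
\item[(i)] Let $\widetilde M=\sum\theta_jM^{(j)}$, with $\theta_j\in[0,1]$ and $\theta_j=1$ for $j\leq k$. If $h=\widetilde M_U\tanh h+f$ in $\R^U$, then $\norm{\tanh h}\leq C(\norm f+\sqrt{m\nu(U)})$.
\item[(ii)] If $\nu(U)=0$, and $D\in\cD$ satisfies the condition of (R2) in each cell of $U$, then $\smin(\Id-M_UD)\geq3c_*/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
In each cell, $h_B-M_B\tanh h_B=f'_B$, where $\norm{f'}\leq\norm f+\frac14c_*\norm{\tanh h}$ by \eqref{cell}. We use (R1) in the regular cells and $|\tanh|\leq1$ in the others. This gives $\norm{\tanh h}\leq\norm{f'}/c_*+(p^km\nu(U))^{1/2}$, and (i) follows. Part (ii) follows from (R2) and \eqref{cell}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm_main}(i)]
On $\cE\cap\{\nu=0\}$, Lemma \ref{Lem_apriori} gives $\cN=1$ and $\chi\leq2/c_*$. The complement of this event has probability at most $NP_++\PP(\cE^c)$. By Lemmas \ref{Lem_sign} and \ref{Lem_prob}, $\PP(\cN>1)\geq\frac14\min\{1,p^{L-k}P_-\}$. Both $N$ and $p^{L-k}$ equal $e^{m(\kappa+o(1))}$, and $\epsilon$ is arbitrary.
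\end{proof}

From now on $\kappa>\cI$. Then $p^{L-k}P_-\to\infty$, and the same two lemmas give $\liminf\PP(\cN>1)\geq1/2$.

\subsection{The upper bound for the number of states}
We show that every state is determined by few coordinates, and then average over one column of $M$. Put $d=Ne^{-m(\cI-2\epsilon)}$. For a union of cells $Y$, let $\mathcal S_Y$ be the set of $h$ such that
\[
\norm h\leq N,\qquad\norm{h_B}^2\leq\epsilon_2m\ \text{ for the cells }B\not\subset Y,\qquad h_I=(M\tanh h)_I\ \text{ for }I\notin Y.
\]
This compact set depends only on the rows of $M$ outside $Y$.

Assume $\cE$. By Lemma \ref{Lem_apriori}(i), every state satisfies $\norm h^2\leq C_2^2\norm{\tanh h}^2\leq Cm\nu$. Hence it belongs to $\mathcal S_Y$ for some $Y$ that contains the singular cells and has at most $Cm\nu$ neurons. By Markov's inequality, $Cm\nu\leq d$ w.h.p.

Let $Y$ contain the singular cells, let $h,h'\in\mathcal S_Y$, and put $y=h-h'$. Then $\tanh h-\tanh h'=Dy$ with $D\in\cD$ and $1-D_{II}\leq h_I^2+h_I'^2$. Subtracting the equations gives $(\Id-M_{Y^c}D_{Y^c})y_{Y^c}=M_{Y^c,Y}D_Yy_Y$. By Lemma \ref{Lem_apriori}(ii) and \eqref{cell},
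\begin{equation}\label{graph}
\norm{h-h'}\leq2\norm{h_Y-h_Y'}\qquad\text{for all }h,h'\in\mathcal S_Y.
\end{equation}
In particular, $Y\neq\varnothing$ if $\mathcal S_Y$ contains a nonzero state.

All the variances are at least $cN^{-1-\sigma}$, so $\smin(\Id-M)\geq N^{-C}$ w.h.p., by Lemma \ref{Lem_known}(ii). A state satisfies $\norm{(\Id-M)h}=\norm{M(\tanh h-h)}\leq C_2\norm h_\infty^2\norm h$. Hence, w.h.p., every nonzero state has a coordinate with $|h_K|\geq N^{-C_3}$, for a suitable $C_3$. Since $-h$ is also a state, it suffices to count the states with $h_K\geq N^{-C_3}$.

Fix a neuron $K$ and a union of cells $Y$ with $0<|Y|\leq d$. We condition on all the weights except $\omega=(M_{IK})_{I\in Y}$. Let $\cE_{Y,K}$ be the event that these other weights are at most $C_2$ in absolute value and that \eqref{graph} holds; it does not depend on $\omega$. A point $h\in\mathcal S_Y$ with $h_K\geq N^{-C_3}$ is a state if and only if
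\[
\omega_I=\Theta_I(h):=\frac{h_I-\sum_{K'\neq K}M_{IK'}\tanh h_{K'}}{\tanh h_K},\qquad I\in Y.
\]
On $\cE_{Y,K}$, $h$ is determined by $h_Y$, and $\Theta$ is an $N^C$-Lipschitz function of $h_Y$ on a compact subset of $[-N,N]^Y$. The area formula gives $\int\#\Theta^{-1}(\omega)\,d\omega\leq N^{Cd}$. The density of $\omega$ is at most $N^{Cd}$. So the expected number of these states on $\cE_{Y,K}$ is at most $N^{Cd}$.

There are at most $N^{d+1}$ pairs $(Y,K)$. By Markov's inequality, $\log\cN\leq Cd\log N$ w.h.p. Since $d=N^{\gamma+2\epsilon/\kappa+o(1)}$, this is the upper bound in Theorem \ref{Thm_main}(ii).

\subsection{The lower bound for the number of states}
Choose $R$ so that the number $n=p^{R-k}$ of cells in a ball of radius $p^R$ satisfies
\[
p^{-1}e^{m(\cI-4\epsilon)}<n\leq e^{m(\cI-4\epsilon)}.
\]
Then $k<R<L$ for large $m$. We call these balls \emph{regions}. A region $U$ is a \emph{switch} if
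\[
\det(\Id-M_U)<0\qquad\text{and}\qquad\smin(\Id-M_U)>\mu:=e^{-3\epsilon m}.
\]

\begin{lemma}\label{Lem_switch}
W.h.p. there are at least $e^{m(\kappa-\cI-2\epsilon)}$ switches.
\end{lemma}

\begin{proof}
By Lemmas \ref{Lem_sign} and \ref{Lem_prob}, the determinant is negative with probability at least $nP_-/4$. We claim that
\begin{equation}\label{wegner}
\PP\bigl(\smin(\Id-M_U)\leq\mu\bigr)\leq n^2P_+^2+Cnm(\mu P_++e^{-Tm})=o(nP_-).
\end{equation}
Granting this, the number of switches is a binomial variable with mean at least $p^{L-k}P_-/5$, and the lemma follows.

The region contains two singular cells with probability at most $n^2P_+^2$. So assume that $\cE$ holds and that $\nu(U')=0$, where $U'=U\smallsetminus B$ and $B$ is one of the $n$ cells. By Lemma \ref{Lem_apriori}(ii) and \eqref{cell}, the matrix
\[
Q=M_{B,U'}(\Id-M_{U'})^{-1}M_{U',B}
\]
has norm at most $c_*/4$. By block inversion, $\smin(\Id-M_U)\leq\mu$ implies
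\begin{equation}\label{schur}
\smin(\Id-M_B-Q)\leq C\mu.
\end{equation}
The matrix $Q$ is independent of $M_B$, so we treat it as fixed, with $\norm Q\leq c_*/4$. Write $M_B=\sqrt{1-b^2}M'+bM''$, where $M',M''$ are independent copies of $M_B$ and $b=c_*/(4C_2)$. Except with probability $Cme^{-Tm}$, both copies have norm at most $C_2$, and then $\norm{M_B-M'}\leq c_*/2$. In that case \eqref{schur} implies $\smin(\Id-M')<c_*$, an event of probability at most $P_+$. Conditionally on $M'$, the event \eqref{schur} has probability at most $Cm\mu$, by Lemma \ref{Lem_known}(ii). Summing over $B$ gives \eqref{wegner}.
\end{proof}

Consider the homotopy $M_\theta=\sum_{j\leq R}M^{(j)}+\theta\sum_{j>R}M^{(j)}$, $0\leq\theta\leq1$. At $\theta=0$ the regions are disconnected, and $M_1=M$.

\begin{lemma}\label{Lem_input}
If $\gamma<\sigma$, then w.h.p. every solution of $h=M_\theta\tanh h$, $0\leq\theta\leq1$, satisfies $\norm{h_U-M_U\tanh h_U}\leq e^{-6\epsilon m}$ in every region $U$.
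\end{lemma}

\begin{proof}
By the Chernoff bound and a union bound over $e^{O(m)}$ balls, w.h.p. every ball of radius $p^j$, $j\geq k$, contains at most $m^2(1+p^jP_+)$ singular cells. Assume this and $\cE$. Let $U=U_R\subset U_{R+1}\subset\dots\subset U_L$ be the balls containing $U$. The input received by $U_j$ from its complement has norm at most
\[
F_j=\sum_{j<i\leq L}\eta_i\norm{\tanh h_{U_i}}.
\]
Lemma \ref{Lem_apriori}(i), applied to $U_j$, gives $F_{j-1}\leq(1+C\eta_j)F_j+C\eta_j\sqrt{m\nu(U_j)}$. Since $F_L=0$ and $\sum\eta_j<\infty$,
\[
F_R\leq C\sum_{R<j\leq L}\eta_j\sqrt{m\nu(U_j)}\leq Cm^{5/2}\Bigl(p^{-R\sigma/2}+\bigl(N^{(1-\sigma)_+}P_+\bigr)^{1/2}\Bigr).
\]
The condition $\gamma<\sigma$ means that $\kappa(1-\sigma)_+<\cI$. Hence the right side is at most $e^{-6\epsilon m}$ if $\epsilon$ is small and $m$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm_main}(iii)]
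Assume $\cE$ and the conclusions of the last two lemmas. Put $r=e^{-2\epsilon m}$. If $U$ is a switch and $\norm{h_U}=r$, then
\begin{equation}\label{margin}
\norm{(\Id-M_U)h_U}\geq e^{-5\epsilon m},\qquad\norm{M_U(\tanh h_U-h_U)}\leq C_2e^{-6\epsilon m}.
\end{equation}
By Lemma \ref{Lem_input}, no solution along the homotopy has $\norm{h_U}=r$ for a switch $U$. All these solutions also satisfy $\norm h\leq C_2\sqrt N<N$.

For a set $\mathcal P$ of switches, define the open set $O_{\mathcal P}=\prod_UO_U$, a product over all regions, as follows:
\[
O_U=\begin{cases}\{r<\norm{h_U}<N\}&\text{if }U\in\mathcal P,\\ \{\norm{h_U}<r\}&\text{if $U$ is a switch and }U\notin\mathcal P,\\ \{\norm{h_U}<N\}&\text{if $U$ is not a switch.}\end{cases}
\]
No solution meets the boundary of $O_{\mathcal P}$, so the degree of $h-M_\theta\tanh h$ on $O_{\mathcal P}$ does not depend on $\theta$. At $\theta=0$ it is the product of the degrees on the sets $O_U$. The degree on a ball of radius $N$ is $1$. By \eqref{margin}, the degree on the small ball of a switch is $\sgn\det(\Id-M_U)=-1$, and hence the degree on the shell is $2$. The product is not zero, so each $O_{\mathcal P}$ contains a state. These sets are pairwise disjoint. By Lemma \ref{Lem_switch}, $\log_2\cN\geq e^{m(\kappa-\cI-2\epsilon)}=N^{\gamma-2\epsilon/\kappa+o(1)}$.
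\end{proof}

\subsection{The susceptibility}
It remains to prove the bound for $\chi$ in Theorem \ref{Thm_main}(ii). Let $U$ be a region and $\Xi(u)=\log\PP(\Lambda_U<e^u)$. Since $S$ is symmetric, $\Lambda_U$ is the supremum of $\sum S_{IK}f_If_K|z_Iz_K|$ over unit vectors $f\geq0$. Thus $\log\Lambda_U$ is a convex function of the variables $\log z_I^2$, which have log-concave densities. Marginals of log-concave functions are log-concave \cite{Prekopa}, so $\Xi$ is concave.

Put $u_0=2\log(2C_2)>1$. On $\cE\cap\{\nu(U)=0\}$ the network $M_U$ has only one state, and on $\cE$ we have $\norm{M_U}\leq C_2$. By Lemma \ref{Lem_sign},
\[
\PP(\Lambda_U\geq1)\leq2nP_++2\PP(\cE^c)\to0,\qquad\PP(\Lambda_U\geq e^{u_0})\leq2\PP(\cE^c).
\]
With Lemma \ref{Lem_prob}, this gives $\Xi(0)\to0$ and $\Xi(u_0)-\Xi(0)\geq nP_-/3$. Let $\mu'=e^{-m(\kappa-\cI-2\epsilon)}$. By concavity, $\Xi(0)-\Xi(-\mu')\geq\mu'nP_-/(3u_0)$, and therefore
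\[
\PP(e^{-\mu'}\leq\Lambda_U<1)\geq c\mu'nP_-.
\]
By \eqref{sign}, with at least half of this probability $\det(\lambda\Id-M_U)$ is negative at $\lambda=e^{-\mu'/2}$ and nonnegative at $\lambda=1$. In that case $M_U$ has an eigenvalue in $[1-\mu',1]$. The $p^{L-R}$ regions are independent, and $p^{L-R}\mu'nP_-\to\infty$. So w.h.p. this happens in some region. Extending the eigenvector by zero, we get on $\cE$
\[
\chi^{-1}\leq\mu'+\sum_{j>R}\eta_j\leq e^{-m(\kappa-\cI-2\epsilon)}+Ce^{-m\sigma(\cI-4\epsilon)/2}.
\]
Since $\kappa-\cI=\kappa\gamma$ and $\cI=\kappa(1-\gamma)$, the proof of Theorem \ref{Thm_main} is complete.\qed

\section{Random recurrent networks on $\Zp$}\label{Sec_conj}

In \cite[Conjecture 10.2]{ZG}, the neurons are the points of $G_l=\Zp/p^l\Zp$, and the variances are $S_{IK}=p^{-l}v(|I-K|_p)$ for a fixed finite-valued profile $v\geq0$. Put $\rho(v)^2=\int_{\Zp}v(|x|_p)\,dx$. The first half of the conjecture asserts that $\cN=1$ w.h.p. when $\rho(v)<1$.

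\begin{theorem}\label{Thm_conj}
\begin{enumerate}
\item[(i)] If $v(|\cdot|_p)\in L^r(\Zp)$ for some $r>1$ and $\rho(v)<1$, then $\cN=1$ w.h.p.
\item[(ii)] For every $\rho>0$ there is a profile with $\rho(v)=\rho$ and $\limsup_l\PP(\cN>1)\geq1/2$.
\item[(iii)] Let $p=2$, and consider the local profile $v(d)=c_l(d+2^{-l})^{-1}$ of \cite[Section 9.3]{ZG}, normalized so that the row sums of $S$ equal $\rho^2$. If $\rho>(4\log2)^{-1/2}=0.6005\ldots$, then $\liminf_l\PP(\cN>1)\geq1/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Fix $\rho\in(\rho(v),1)$. Write $M=M'+M''$, where $M'$ contains the weights with $|I-K|_p>p^{-k}$. Then $M'$ has the form considered in Section \ref{Sec_block}, with $n=p^k$, $m=p^{l-k}$ and a $\rho$-admissible matrix $V$. Put $\beta=(1-1/r)/4$. By H\"older's inequality, the variances of $M''$ are $O(p^{-4\beta l})$, and their row and column sums are at most $\norm v_rn^{-4\beta}+o(1)$. By Lemma \ref{Lem_known}(i), $\norm{M''}\leq Cn^{-2\beta}$ w.h.p., with $C$ independent of $n$. By \eqref{trivial} and Proposition \ref{Prop_block} with $T=2\epsilon=\psi(\rho^{-2})$, w.h.p. $\norm{h-M'\tanh h}>cn^{-\beta}\norm h$ for all $h\neq0$. It suffices to fix $k$ with $Cn^{-2\beta}<cn^{-\beta}$.

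(ii) For $d>0$, put $v(d)=\rho^2\sum_{k\geq1}2^{-k}p^{4^k}1\{d\leq p^{-4^k}\}$, and choose any finite $v(0)\geq0$. Then $\rho(v)=\rho$. For $l=4^k+1$, two distinct leaves $I,K$ with the same parent satisfy $S_{IK}\geq\rho^22^{-k}/p$. There are at least $p^{l-1}$ disjoint pairs of this kind, so w.h.p. one of them has $z_I^2,z_K^2\geq\frac12l\log p$. Then $\Lambda\geq S_{IK}|z_Iz_K|\geq c2^k$, and Lemma \ref{Lem_sign} applies.

(iii) The row sums equal $c_l(l/2+O(1))$, so $S_{II}=c_l\sim2\rho^2/l$. Since $l^{-1}\max z_I^2\to2\log2$ in probability, $\Lambda\geq c_l\max z_I^2>1$ w.h.p. Again Lemma \ref{Lem_sign} applies.
\end{proof}

\section{Discussion, conjectures and open problems}\label{Sec_disc}

\subsection{What is proved}
The critical point of a random hierarchical network is not determined by the total variance. It is the gain at which the cost $m\cI(\rho)$ of making some part of the tree critical equals the entropy $\log N$ of its position. For $\sigma>1/2$, the order of this cost is attained by balls with about $(1-\rho)^{-1/\sigma}$ modules, which lie higher and higher in the tree as $\rho\to1$. For $\sigma\leq1/2$, the long-range couplings keep the cost bounded below. In the range of Theorem \ref{Thm_main}(iii), there is a state for every subset of a random family of balls, and these states account for the exponent of the total number. This is a disordered counterpart of the tree-indexed families of states in \cite{ZG}.

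\subsection{Slowly decaying couplings}
When $\gamma\geq\sigma$, Lemma \ref{Lem_input} no longer prevents distant singular cells from concentrating their output on one switch. We expect that this happens only for exceptional states, but we have not proved it.

\begin{conjecture}
The law \eqref{law} holds for all $\sigma>0$ and all $\rho_G<\rho<1$.
\end{conjecture}

\subsection{Further open problems}
\begin{enumerate}
\item Our count includes stable and unstable states. Determine the number of attractors in the Griffiths phase. A ball may also lose stability through a pair of complex eigenvalues, so these attractors need not be equilibria.
\item Determine whether the limit of $N^{-1}\log\cN$, as $L\to\infty$ with $m$ fixed, exists and equals $e^{-m(\cI(\rho)+o(1))}$ for large $m$.
\item The range $\rho\geq1$, and with it the second half of \cite[Conjecture 10.2]{ZG}, is not treated here. Describe how the Griffiths phase ends at $\rho=1$.
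\end{enumerate}

\end{document}
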